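# The Exact Form of Optimal Contracts for Collaborative Machine Learning with Model Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative machine learning (CML), a coordinator can pay for data with models of varying accuracy. The main theorem of Wang, Wu, Liu and Low (2024) asserts that, when costs are private, every downward adjacent incentive constraint binds in an optimal contract. The contract is then found numerically. We show that this assertion can fail, and we replace it with an exact rule that holds in every instance. We then solve the contracting problem. For learning curves that include the power laws, almost every prior, and every population size above an explicit threshold, the optimal menu is determined by a concave envelope. Below a critical type, the options have closed forms that do not depend on the population size. The remaining rewards are the fixed point of a contraction. Under a further curvature condition, the menu is within a bounded amount of data of every Bayesian mechanism, while the data it collects grows linearly with the population.

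## 1 Introduction

Parties who pool their data can train a better model than any of them could afford alone. Each would prefer that the others do the collecting. A coordinator who cannot make payments can counter this by giving better models to larger contributors. Her difficulty is that she does not know what data costs each party.

Contract theory has been applied to federated learning with monetary rewards (Kang et al. 2019) and with model rewards (Karimireddy, Guo, and Jordan 2022). The work closest to ours is Wang et al. (2024), who formulate the problem with $I$ private cost types and reduce it to a convex program. Their Theorem 1 asserts that each type is indifferent between its own option and that of the next costlier type. Together with their other results, this gives $I+1$ equations for the $2I$ numbers in a contract. The rest is left to a solver, whose running time they report to roughly double with each added type.

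Two features of model rewards complicate the problem. First, the best reward that can be promised differs across types, so the usual argument for binding incentive constraints can break a budget. Second, the objective and all the budgets depend nonlinearly on the whole menu, so solutions of linear screening problems do not apply directly. Our contributions are as follows.

- We give an *exact form of the adjacent comparisons theorem* for every instance (Theorem 1). The earlier equalities can all fail at once. For two types, we determine exactly when they hold for every prior.
- We *solve the contracting problem* above an explicit population threshold, supplying all $2I$ equations (Theorem 2). The solution is exact at each such population size.
- We show that *contributions that depend on the other parties' reports* gain at most a bounded amount of data over this solution (Theorem 3).

## 2 Problem Setup

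**Collaborative Machine Learning.** We use the model of Wang et al. (2024). A model trained on $x\ge0$ units of data has accuracy $a(x)\in[0,1]$, and accuracy $r$ is worth $v(r)$. Both functions are twice continuously differentiable, with
$$a(0)=v(0)=0,\qquad a',v'>0,\qquad a''<0,\qquad v''\le0 .$$
Write $V=v\circ a$ and $V_\infty=\sup V<\infty$.

**Principal-Agent Problem.** There are $N$ parties and $I\ge2$ types, with unit costs $c_1>\dots>c_I>0$. Each party independently has type $i$ with probability $p_i>0$. Let $n_i$ be the number of type-$i$ parties. If each of them contributes $m_i\ge0$, the total is $S=\sum_i n_im_i$. We write $\Delta_i=c_i-c_{i+1}$ and $\theta_i=1/c_i$.

**Reservation Lines.** Training alone, type $i$ earns $f_i=\max_{x\ge0}\{V(x)-c_ix\}\ge0$, attained at a unique $\bar m_i$. Its *reservation line* is $x\mapsto f_i+c_ix$. The lines of types $h<k$ cross at contribution and reward
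$$x_{hk}=\frac{f_k-f_h}{c_h-c_k},\qquad y_{hk}=f_h+c_hx_{hk}.$$

**Model as the Reward.** No party can receive accuracy above $a(S)$. The largest expected value that can be promised to type $i$ is therefore its *budget*
$$B_i(m)=\mathbb E_i[V(S)].$$
Wang et al. take $\mathbb E_i=\mathbb E[\,\cdot\mid n_i\ge1]$, which we call the *presence belief*. A party that conditions on its own type has the *posterior belief* $\mathbb E_i=\mathbb E[\,\cdot\mid\text{party 1 has type }i]$. Results hold for both beliefs unless we say otherwise. Under either one, $B_i$ is concave and nondecreasing, and $B_i(m)\ge V(m_i)$.

## 3 Optimal Contracting in CML

A contract offers type $i$ an option $(t_i,m_i)$, where $t_i$ is the expected value of its model. Its utility is $u_i=t_i-c_im_i$. The *first-moment problem* is
$$
\max_{t,\ m\ge0}\ A(m)=\mathbb E[a(S)]\quad\text{s.t.}\quad
\begin{cases}
u_i\ge f_i & \text{(IR)}\\
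u_i\ge t_j-c_im_j & \text{(IC)}\\
t_i\le B_i(m) & \text{(BC)}
\end{cases}
\quad\forall i,j. \tag{P}
$$
Every feasible contract is implemented by the proportional assignment of Wang et al., which gives type $i$ a model of value $t_iV(S)/B_i(m)$, or zero if $B_i(m)=0$.

The content of their Theorem 1 is that, at an optimum, IC can be replaced by $m_1\le\dots\le m_I$ and
$$u_{i+1}=t_i-c_{i+1}m_i,\qquad i=1,\dots,I-1. \tag{1}$$
Their simplified first-moment problem imposes (1) as a constraint.

## 4 Contracting with Private Costs

We first settle when (1) holds and what replaces it otherwise. We then solve (P) and compare the solution with general mechanisms. Proofs are in Appendix A.

### 4.1 Constraint analysis

**Failure of the Equalities.** The proof of (1) in Wang et al. (their Lemma 3) raises one type's option and bounds the new reward by the next type's reward. This does not establish BC, because the two types have different budgets. The gap cannot be closed.

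**Proposition 1.** *For every $a$, $v$, $N$ and $I$, there are costs and a prior for which every feasible contract violates each equality in (1). In these instances the simplified first-moment problem has no feasible point.*

**Adjacent Comparisons Constraints.** The following theorem needs no further assumptions.

**Theorem 1.** *Problem (P) has a unique solution $(t,m)$, and it has the following properties.*

*(a) $u_1=f_1$, and $u_{i+1}=\max\{f_{i+1},\ t_i-c_{i+1}m_i\}$ for $i<I$.*

*(b) If the $i$-th equality in (1) fails, then $m_i<x_{i,i+1}$ and $t_i=B_i(m)<y_{i,i+1}$.*

*(c) $t_I=B_I(m)$, and $m_i\ge\bar m_i$ whenever $u_i=f_i$.*

*(d) We have $t=\tau(m)$, where*
$$\tau_i(m)=c_im_i+\max_{h\le i}\Big\{f_h+\sum_{j=h}^{i-1}\Delta_jm_j\Big\},$$
*and $m$ is the unique solution of the convex program*
$$\max A(m)\quad\text{s.t.}\quad 0\le m_1\le\dots\le m_I,\qquad \tau_i(m)\le B_i(m)\ \ \forall i. \tag{R}$$

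In words, a downward constraint can be slack only if the costlier type already receives the full model and the cheaper type just breaks even. The weak efficiency and break-even conclusions of Wang et al. remain true in every instance.

**When the Equalities Hold.** Theorem 1 gives a criterion that does not involve the prior.

**Proposition 2.** *If $V(Nx_{12})\ge y_{I-1,I}$, then the optimal contract satisfies (1) for every prior. For $I=2$, the converse also holds.*

### 4.2 Solving the first-moment problem

**Anchor Types.** For a vector $w$ of positive weights, put
$$Q_j=\sum_{i\ge j}w_i,\qquad R_j=\theta_jQ_j,\qquad \rho=\max_jR_j .$$
For $w=p$, the number $R_j$ is the data collected per party by selling one unit of model value at a price of $\theta_j$ units of data.

The *peak* $k^*$ is the first index with $R_{k^*}=\rho$. Let $\varphi$ be the least concave nondecreasing function on $[\theta_1,\infty)$ with $\varphi(\theta_j)\ge R_j$ for all $j$. The *anchors* $k_1<\dots<k_J=I$ consist of

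- the indices $1=k_1<\dots<k_L=k^*$ of the left endpoint and the corners of $\varphi$;
- the indices $j>k^*$ such that $R_j>R_i$ for all $i>j$.

Call $w$ *regular* if $k^*$ is the only maximizer of $R$ and every non-anchor $j$ satisfies
$$R_j<\varphi(\theta_j)\ \text{ if } j<k^*,\qquad R_j<\max_{i>j}R_i\ \text{ if } j>k^* .$$
Every $w$ outside finitely many hyperplanes through the origin is regular, so almost every prior is regular.

Regularity with given anchors and peak amounts to finitely many strict linear inequalities. A regular prior therefore has a *margin* $\delta>0$: every $w$ with $\max_i(w_i/p_i)\le(1+\delta)\min_i(w_i/p_i)$ is regular and has the same anchors and peak as $p$.

**The Envelope Contract.** Let $b$ be a vector of reward caps with $b_j\ge V(\bar m_I)$ for all $j$, and put $k_{J+1}=I+1$. The *envelope contract* $H(b)$ gives all types $k_\ell\le i<k_{\ell+1}$ the option $(\hat t_\ell,\hat m_\ell)$, where
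$$
\begin{array}{lll}
\hat t_\ell=y_{k_\ell k_{\ell+1}}, & \hat m_\ell=x_{k_\ell k_{\ell+1}} & \text{if }\ell<L,\\[2pt]
\hat t_\ell=\min_{j\ge k_\ell}b_j,\quad & \hat m_\ell=\theta_{k_\ell}(\hat t_\ell-f_{k_\ell}) & \text{if }\ell=L,\\[2pt]
\hat t_\ell=\min_{j\ge k_\ell}b_j, & \hat m_\ell=\hat m_{\ell-1}+\theta_{k_\ell}(\hat t_\ell-\hat t_{\ell-1})\quad & \text{if }\ell>L.
\end{array}\tag{2}
$$
Write $m^H(b)$ for its vector of contributions. The anchors are those of $p$ unless other weights are specified. Given the $f_i$ and $b$, computing $H(b)$ takes $O(I)$ arithmetic operations.

**Population Size.** Define $p_{\min}=\min_ip_i$ and
$$M=\frac{V_\infty}{c_I},\qquad \mu=\frac{V_\infty-V(\bar m_I)}{2c_1},\qquad \underline b=\frac{V_\infty+V(\bar m_I)}2,\qquad \varepsilon_N=Ie^{-Np_{\min}/16}.$$
Theorem 2 assumes that, for some $\kappa>0$,
$$-\frac{V''(x)}{V'(x)}\le\frac{\kappa}{1+x}\qquad\text{for all }x\ge0. \tag{E}$$
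The power law $a(x)=1-(1+x)^{-\alpha}$ with linear $v$ satisfies (E) with $\kappa=1+\alpha$. The conditions on $N$ are
$$N\ge4\quad\text{and}\quad(1-\varepsilon_N)V(N\mu/4)\ge\underline b, \tag{N1}$$
$$8N\big(V'(N\mu/4)+\varepsilon_NV'(0)\big)\le c_I, \tag{N2}$$
$$\Big(1+\frac2{Np_{\min}}\Big)\Big(e^{8\kappa M/(N\mu)}+2\varepsilon_N(1+NM)^\kappa\Big)\le1+\delta. \tag{N3}$$
All three hold for every large $N$. For (N2), note that $xV'(x)\le2(V(x)-V(x/2))\to0$. With the other parameters fixed, the threshold is $O(1/\delta)$ as $\delta\to0$.

**Proposition 3.** *Let $p$ be any prior. Under (N1), the optimal contract satisfies (1). Under (N1) and (N2), the map $\Phi(b)=B(m^H(b))$ is a $\frac12$-contraction of $[\underline b,V_\infty]^I$ in the maximum norm. Its fixed point $b^*$ has the following properties.*

*(a) Every coordinate tends to $V_\infty$ as $N\to\infty$.*

*(b) Under the presence belief, any two coordinates differ by at most $2V_\infty(1-p_{\min})^N$.*

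*(c) Under the posterior belief, all $b^*_j$ with $j\ge k^*$ equal the unique $T_N\in[\underline b,V_\infty]$ with $T_N=B_I(m^H(T_N\mathbf 1))$.*

**The Optimal Contract.** We can now state the main result.

**Theorem 2.** *Assume (E), let $p$ be regular with margin $\delta$, and let $N$ satisfy (N1)–(N3). Then the unique optimal contract is $H(b^*)$.*

Every type below the peak thus receives the crossing point of two reservation lines. Its option does not depend on $N$ or on the belief, and it depends on the prior only through the anchors. Its reward never exceeds $V(\bar m_{k^*})$, the value of the model that the peak type would train alone. The anchors up to the peak earn no rent.

Under the posterior belief, all types from the peak on share one option and receive the full model, so (P) reduces to one scalar equation. Under the presence belief, they do so up to an exponentially small difference, which (2) specifies exactly.

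The proof rests on the fact that one contract maximizes $w\cdot m$, subject to given caps, for *all* weights near $p$. The gradients of the objective and of every budget are such weights. Moving toward the envelope contract therefore improves accuracy and relaxes all budgets at once. Appendix B shows that (E) cannot be dropped.

### 4.3 Beyond fixed contributions

Problem (P) fixes a party's contribution before the other reports are known. A general *mechanism* maps the profile of reports to nonnegative contributions, with total $S$, and to accuracies in $[0,a(S)]$. It may randomize. Call it *admissible* if truthful reporting is a Bayes–Nash equilibrium and every type $i$ of every party expects utility at least $f_i$.

Under the posterior belief, $H(b^*)=H(T_N\mathbf 1)$ with proportional assignment is admissible. Let $s_N$ be its expected total data.

**Theorem 3.** *Let $p$ be any prior. Assume (E), and assume that $-a''(x)/a'(x)\ge\kappa_0/(1+x)$ for some $\kappa_0>0$ and all $x\geq 0$. Put $C=\kappa2^\kappa M+1$. For all large $N$:*

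*(a) $s_N\ge N\mu$, and $H(T_N\mathbf 1)$ has expected accuracy at least $a(s_N-C)$;*

*(b) every admissible mechanism has expected accuracy at most $a(s_N+1)$.*

Power laws with linear $v$ satisfy both curvature assumptions.

## 5 Examples

We take $a(x)=V(x)=x/(1+x)$. Then $\kappa=2$, and $f_i=(1-\sqrt{c_i})^2$ for $c_i\le1$.

### 5.1 Two-type Case

Let $c=(1,\sigma^2)$ with $0<\sigma<1$. Then $x_{12}=y_{12}=(1-\sigma)/(1+\sigma)$. By Proposition 2, the optimum satisfies (1) for every prior exactly when
$$c_1/c_2\le(2N-1)^2 .$$

For a fixed prior and large $N$, Theorem 2 locates the boundary between pooling and separation. If $p_2>c_2/c_1$, type 1 receives $(y_{12},x_{12})$ and neither type earns rent. If $p_2<c_2/c_1$, the types are pooled, up to an exponentially small difference under the presence belief.

### 5.2 Multi-type Case

Let $c=(1,\frac12,\frac14)$ and $p=(0.4,0.1,0.5)$. Weights $w$ are regular with anchors $\{1,3\}$ and peak $3$ exactly when
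$$2w_2<w_1\quad\text{and}\quad w_1+w_2<3w_3. \tag{3}$$
So $\delta=\frac12$ is a margin, and (N1)–(N3) hold for $N\ge10^4$. For every such $N$, types 1 and 2 both receive $(\frac13,\frac13)$.

The conditions on $N$ are far from necessary. Take $N=2$ and the posterior belief. The envelope contract $m=(\frac13,\frac13,2)$, $t=(\frac13,\frac13,\frac34)$ is feasible and has $t_3=B_3(m)$. At this point
$$\nabla A=(0.18,\,0.045,\,0.065),\qquad \nabla B_3=(0.036,\,0.009,\,0.085).$$
The weights $w=\nabla A+\frac{13}{33}\nabla B_3$ satisfy (3) and have $\rho=\frac{13}{33}$. For any feasible $(t',m')$, Lemmas 3 and 4(a) in Appendix A and the concavity of $B_3$ give
$$w\cdot(m'-m)\le\rho(t_3'-t_3)\le\rho\,\nabla B_3\cdot(m'-m).$$
Hence $\nabla A\cdot(m'-m)\le0$, and the envelope contract is optimal.

The formula also agrees with Scenario 3 of Wang et al., whose anchors are $\{1,3,5\}$. With their parameters and the accuracy function of Karimireddy, Guo, and Jordan (2022, Eq. 2), we have $f_1=0$ and $f_3\approx49.06$. Formula (2) gives type 1 about $104.4$ units of data and a reward of $52.2$. Their solver returned $104.3$ and $52.2$. That instance lies outside our hypotheses, so this is only a consistency check.

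## 6 Conclusion

When parties are paid with models, each type receives the larger of its reservation utility and its payoff from imitating the next costlier type. For power-law learning curves, almost every prior and a large enough population, a concave envelope determines the optimal menu. Types below the peak receive fixed options, and the others receive essentially the full model. Letting contributions depend on all reports adds only a bounded amount of data in accuracy terms.

## A Theoretical Proofs

### A.1 Problem Setup

**Lemma 1 (Crossing points).** *For $h<k$, we have $\bar m_h\le x_{hk}\le\bar m_k$ and $V(\bar m_h)\le y_{hk}\le V(\bar m_k)$. Also, $y_{hk}-c_ix_{hk}\ge f_i$ for $h\le i\le k$.*

*Proof.* We have $f_k\ge V(\bar m_h)-c_k\bar m_h=f_h+(c_h-c_k)\bar m_h$. Symmetrically, $f_h\ge f_k-(c_h-c_k)\bar m_k$. These are the bounds on $x_{hk}$. Substituting them into the two reservation lines gives the bounds on $y_{hk}$.

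The reservation utility is convex in the cost, being a maximum of affine functions. The function $c\mapsto y_{hk}-cx_{hk}$ is its chord over $[c_k,c_h]$, which gives the last claim. ∎

The next lemma is standard; compare Lemma 2 of Wang et al.

**Lemma 2 (Adjacent comparisons).** *IC holds if and only if*
$$\Delta_im_i\le u_{i+1}-u_i\le\Delta_im_{i+1}\qquad\text{for all }i<I. \tag{4}$$
*In that case $m$ and $t$ are nondecreasing.*

*Proof.* The two IC constraints between types $i<j$ read
$$(c_i-c_j)m_i\le u_j-u_i\le(c_i-c_j)m_j .$$
They include (4). Conversely, (4) makes $m$ nondecreasing, and summing (4) then gives the display. Finally, $t_{i+1}-t_i\ge c_{i+1}(m_{i+1}-m_i)\ge0$. ∎

We call the left inequality in (4) the *downward constraint*. It binds exactly when the $i$-th equality in (1) holds.

### A.2 Constraint Analysis

**Proof of Proposition 1.** The reservation utility tends to $V_\infty$ as the cost tends to zero. So we can fix $c_1$ and choose $c_{i+1}<c_i$ recursively with $f_{i+1}>V(NV_\infty/c_i)$.

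Under either belief, type $i$ assigns probability at most $N^2(1-p_1)$ to the event that some party has type above $i$. For the posterior belief this is a union bound. For the presence belief, the event occurs together with $n_i\ge1$ with probability at most $N(N-1)p_i(1-p_1)$, and $\Pr(n_i\ge1)\ge p_i$.

In a feasible contract, IR and BC give $m_j\le V_\infty/c_j$. Hence, for $p_1$ close enough to 1 and every $i<I$,
$$t_i-c_{i+1}m_i\le B_i(m)\le V(NV_\infty/c_i)+V_\infty N^2(1-p_1)<f_{i+1}\le u_{i+1}.\qquad∎$$

**Proof of Theorem 1.** Call a contract *weakly feasible* if $0\le m_1\le\dots\le m_I$ and it satisfies IR, BC and the downward constraints. Feasible contracts are weakly feasible.

For given $m$, the recursion in (a) yields the smallest rewards that satisfy IR and the downward constraints. Unrolling it gives $\tau(m)$. Thus $m$ is feasible in (R) exactly when it belongs to a weakly feasible contract.

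The feasible set of (R) is closed, bounded and convex. It is nonempty because the contract $(V(\bar m_i),\bar m_i)_i$ is feasible in (P). The function $A$ is strictly concave and strictly increasing in each coordinate, since its expansion contains every term $p_i^Na(Nm_i)$. So (R) has a unique solution $m$. Put $t=\tau(m)$.

*Step 1: if $u_i=f_i$, then $m_i\ge\bar m_i$.* Suppose not, and let $i$ be the largest violating index. If $i<I$, Lemma 1 gives
$$u_i+\Delta_im_i<f_i+\Delta_i\bar m_i\le f_{i+1}.$$
The recursion then gives $u_{i+1}=f_{i+1}$, and the choice of $i$ gives $m_{i+1}\ge\bar m_{i+1}\ge\bar m_i$.

Replace option $i$ by $(V(\bar m_i),\bar m_i)$. Utilities are unchanged and contributions remain nondecreasing. The downward constraint of type $i+1$, if there is one, holds by the display. The new option satisfies BC, and no other budget falls. The new contract is weakly feasible and has a larger objective, a contradiction.

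*Step 2: $(t,m)$ solves (P).* We check the right inequality in (4). If the left one binds, it follows from $m_i\le m_{i+1}$. Otherwise $u_{i+1}=f_{i+1}$, and Lemma 1 and Step 1 give
$$u_{i+1}-u_i\le f_{i+1}-f_i\le\Delta_i\bar m_{i+1}\le\Delta_im_{i+1}.$$
So $(t,m)$ is feasible in (P). It is therefore optimal, and every solution of (P) has the same $m$.

*Step 3: binding budgets.* Suppose that $i=I$, or that the $i$-th equality in (1) fails. In the second case, (4) gives $m_i<m_{i+1}$. If $t_i<B_i(m)$, adding $(c_i\eta,\eta)$ to option $i$ preserves weak feasibility for small $\eta>0$ and raises $A$. Hence $t_i=B_i(m)$.

In the second case we also have $f_i+\Delta_im_i\le t_i-c_{i+1}m_i<u_{i+1}=f_{i+1}$. This gives $m_i<x_{i,i+1}$ and then $t_i<y_{i,i+1}$.

*Step 4: the rewards are unique.* Let $(t',m)$ be feasible, so that $t'\ge t$. We show $t'_i=t_i$ by downward induction on $i$. If $t_i=B_i(m)$, this follows from BC. Otherwise Step 3 shows that $i<I$ and that the $i$-th equality in (1) holds. Then
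$$t_i'\le t'_{i+1}-c_{i+1}(m_{i+1}-m_i)=t_{i+1}-c_{i+1}(m_{i+1}-m_i)=t_i.\qquad∎$$

**Proof of Proposition 2.** By Lemma 1, $y_{i,i+1}$ is nondecreasing in $i$. Assume $V(Nx_{12})\ge y_{I-1,I}$, and suppose that the first equality in (1) fails. Theorem 1 gives $u_1=f_1$, $u_2=f_2$ and $m_1<x_{12}\le\bar m_2\le m_2$.

Replace option 1 by $(y_{12},x_{12})$. Every party now contributes at least $x_{12}$, so the budget of type 1 is at least $V(Nx_{12})\ge y_{12}$. The new contract is weakly feasible and better, a contradiction.

So the first equality holds. Then $f_2\le u_2=f_1+\Delta_1m_1$, which gives $m_1\ge x_{12}$. Hence $B_i(m)\ge V(Nx_{12})\ge y_{i,i+1}$ for all $i<I$, and Theorem 1(b) gives (1).

For the converse, let $I=2$ and suppose $\gamma=y_{12}-V(Nx_{12})>0$. The convex function $f_1+c_1x-V(Nx)$ is nonpositive at $\bar m_1\le x_{12}$ and equals $\gamma$ at $x_{12}$. It is therefore at least $\gamma$ on $[x_{12},\infty)$. If the optimum satisfies (1), then $m_1\ge x_{12}$ as above, and the probability bound from Proposition 1 gives
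$$\gamma\le t_1-V(Nm_1)\le B_1(m)-V(Nm_1)\le V_\infty N^2p_2 .$$
This is false for small $p_2$. ∎

### A.3 The Envelope Contract

Fix positive weights $w$, and use their anchors throughout this subsection. Write
$$\varphi(\theta)=\rho-\sum_{\ell=2}^L\lambda_\ell(\theta_{k_\ell}-\theta)_+ ,$$
where $\lambda_\ell>0$ is the drop in slope at $\theta_{k_\ell}$. Define the increasing affine function
$$G(T)=\rho(T-f_1)-\sum_{\ell=2}^L\lambda_\ell\theta_{k_\ell}(f_{k_\ell}-f_1).$$

Consider a contract with $m\ge0$ that satisfies IC and IR. Put $t_0=f_1$, $m_0=0$ and
$$z_j=t_j-t_{j-1},\qquad e_j=\theta_jz_j-(m_j-m_{j-1}).$$
All these numbers are nonnegative. Indeed, $e_1=\theta_1(u_1-f_1)$, and for $j\ge2$ the number $e_j$ is $\theta_j$ times the slack in the downward constraint of type $j$. Since $m_j\ge m_{j-1}$, it follows that $z_j\ge0$.

**Lemma 3 (Data identity).** *There are constants $\beta_j>0$ such that every such contract satisfies*
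$$w\cdot m=G(t_I)-\sum_{\ell=2}^L\lambda_\ell\theta_{k_\ell}(u_{k_\ell}-f_{k_\ell})-\sum_j\big(\varphi(\theta_j)-R_j\big)z_j-\sum_j\beta_je_j. \tag{5}$$
*In particular, $w\cdot m\le G(t_I)$.*

*Proof.* We have $m_k=\sum_{j\le k}(\theta_jz_j-e_j)$ and $t_k=f_1+\sum_{j\le k}z_j$. Therefore
$$w\cdot m=\sum_jR_jz_j-\sum_jQ_je_j,\qquad \theta_k(u_k-f_1)=\sum_j(\theta_k-\theta_j)_+z_j+\sum_{j\le k}e_j .$$
The second identity and the formula for $\varphi$ give
$$\sum_j\varphi(\theta_j)z_j=\rho(t_I-f_1)-\sum_{\ell=2}^L\lambda_\ell\Big(\theta_{k_\ell}(u_{k_\ell}-f_1)-\sum_{j\le k_\ell}e_j\Big).$$
Combining this with the first identity proves (5), with
$$\beta_j=Q_j-\sum_{2\le\ell\le L:\ k_\ell\ge j}\lambda_\ell .$$
If the sum is empty, then $\beta_j>0$. Otherwise let $\ell$ be its first index, and put $h=k_{\ell-1}$ and $k=k_\ell$. The sum is the slope of $\varphi$ on $(\theta_h,\theta_k)$. Since $Q_h>Q_k$, this slope satisfies
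$$\frac{\theta_kQ_k-\theta_hQ_h}{\theta_k-\theta_h}<Q_k\le Q_j.\qquad∎$$

**Lemma 4 (Fixed caps).** *Let $b_j\ge V(\bar m_I)$ for all $j$.*

*(a) $H(b)$ satisfies $m\ge0$, IC, IR and $t\le b$. If $b=T\mathbf 1$, then $w\cdot m^H(b)=G(T)$.*

*(b) If $w$ is regular, then $H(b)$ is the unique maximizer of $w\cdot m$ among contracts satisfying $m\ge0$, IC, IR and $t\le b$.*

*Proof.* (a) Lemma 1 and $\hat t_L\ge V(\bar m_I)$ give $\hat m_\ell\ge\bar m_{k_\ell}$ for $\ell\le L$, and $\hat m_\ell\le\bar m_{k_{\ell+1}}$ for $\ell<L$. The rewards $\hat t_L,\dots,\hat t_J$ are nondecreasing. So contributions are nonnegative and nondecreasing.

Options $\ell-1$ and $\ell$ lie on a line of slope $c_{k_\ell}$, which for $\ell\le L$ is the reservation line of $k_\ell$. Hence (1) holds, and IC follows from Lemma 2.

By construction, $u_{k_\ell}=f_{k_\ell}$ for $\ell\le L$. For the other types below the peak, IR is the last claim of Lemma 1. For $i>k^*$, we have $\hat t_L\ge V(\bar m_I)\ge y_{k^*i}$, so $\hat m_L\ge x_{k^*i}$. Then IC gives
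$$u_i\ge f_{k^*}+(c_{k^*}-c_i)\hat m_L\ge f_i .$$
Rewards below the peak are at most $V(\bar m_I)$, and the others respect the caps by definition.

If $b=T\mathbf 1$, then $z_j$ can be nonzero only at $k_1,\dots,k_L$, where $\varphi(\theta_j)=R_j$. All three sums in (5) then vanish.

(b) For $j>k^*$, put $R_j^+=\max_{i\ge j}R_i$. This equals $R_{k_\ell}$ when $k_{\ell-1}<j\le k_\ell$. For these $j$, split
$$\varphi(\theta_j)-R_j=(\rho-R_j^+)+(R_j^+-R_j).$$
With $R_{I+1}=0$, summation by parts gives
$$\rho t_I-\sum_{j>k^*}(\rho-R_j^+)z_j=\sum_{\ell=L}^J(R_{k_\ell}-R_{k_{\ell+1}})\,t_{k_\ell}.$$
Substitute this into (5). By regularity, $w\cdot m$ equals a constant minus a combination, with strictly positive coefficients, of

- $e_j$ for all $j$;
- $z_j$ for all non-anchors $j$;
- $u_{k_\ell}-f_{k_\ell}$ for $2\le\ell\le L$;
- $\hat t_\ell-t_{k_\ell}$ for $L\le\ell\le J$.

These quantities are nonnegative, the last because $t$ is nondecreasing and $t\le b$. They all vanish for $H(b)$, which is therefore a maximizer.

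Conversely, suppose that they all vanish. Then $u_1=f_1$, (1) holds, and each non-anchor shares the option of the preceding anchor. For $\ell<L$, the option of $k_\ell$ lies on the reservation lines of both $k_\ell$ and $k_{\ell+1}$, so it is their crossing point. For $\ell\ge L$, its reward is $\hat t_\ell$, and its contribution is determined by $u_{k^*}=f_{k^*}$ and (1). The contract is thus $H(b)$. ∎

### A.4 Solving the First-Moment Problem

We use the Chernoff bound in the following form. A sum of independent $[0,K]$-valued variables with total mean $s$ is below $s/2$ with probability at most $e^{-s/(8K)}$. Define the convex set
$$\mathcal M=\{m\in[0,M]^I:\ p\cdot m\ge\mu\}.$$

**Lemma 5 (Large populations).** *Assume (N1). The optimal contributions belong to $\mathcal M$. Moreover, for every $m\in\mathcal M$ and every $j$:*

*(a) $B_j(m)\ge(1-\varepsilon_N)V(N\mu/4)\ge\underline b$;*

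*(b) under (N2), $\|\nabla B_j(m)\|_1\le c_I/4$;*

*(c) under (E) and (N3), each $w\in\{\nabla A(m),\nabla B_j(m)\}$ is positive and satisfies $\max_i(w_i/p_i)\le(1+\delta)\min_i(w_i/p_i)$.*

*Proof.* The contract that gives every type $(\underline b,\mu)$ satisfies IC. It satisfies IR because $\underline b-c_i\mu\ge V(\bar m_I)\ge f_i$, and BC by (N1). Jensen's inequality then shows that the optimal $m$ satisfies
$$a(N\mu)\le A(m)\le a(N\,p\cdot m).$$
Thus $p\cdot m\ge\mu$. Also $m_i\le M$ by IR and BC.

Now let $m\in\mathcal M$. Let $\xi_1,\xi_2$ be the types of the first two parties, and let $Y$ be the total contribution of the other $N-2$. Then $Y\le S\le Y+2M\le NM$.

Let $\mathcal E$ be the event that each type $i$ occurs at least $(N-2)p_i/2$ times among these other parties. The Chernoff bound gives $\Pr(\mathcal E^c)\le\varepsilon_N$. Moreover $\varepsilon_N\le\frac12$, by (N1) and $\underline b\ge V_\infty/2$. On $\mathcal E$, every type is present and $Y\ge N\mu/4$.

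(a) Under either belief, $B_j(m)\ge\mathbb E[V(Y)\mathbf 1_{\mathcal E}]\ge(1-\varepsilon_N)V(N\mu/4)$.

(b) Since $\Pr(n_j\ge1)\ge\frac12$, either belief gives
$$\|\nabla B_j\|_1=N\,\mathbb E_j[V'(S)]\le2N\,\mathbb E[V'(Y)]\le2N\big(V'(N\mu/4)+\varepsilon_NV'(0)\big)\le c_I/4 .$$

(c) Concavity of $v$ gives $-a''/a'\le-V''/V'$, so (E) also holds for $a$. Integrating, we obtain for $g\in\{a',V'\}$ that
$$g(y)\le g(x)\le\Big(\frac{1+y}{1+x}\Big)^\kappa g(y)\qquad(0\le x\le y). \tag{6}$$
Put $g_-=\mathbb E[g(Y+2M)\mathbf 1_{\mathcal E}]$ and $g_+=\mathbb E[g(Y)]$. Note that $g_-\ge g(NM)/2>0$.

On $\mathcal E$, (6) gives $g(Y)\le e^{8\kappa M/(N\mu)}g(Y+2M)$. Off $\mathcal E$, it gives $g(Y)\le(1+NM)^\kappa g(NM)$. Hence
$$g_+\le\Big(e^{8\kappa M/(N\mu)}+2\varepsilon_N(1+NM)^\kappa\Big)g_-. \tag{7}$$

The parties are exchangeable, and $(Y,\mathbf 1_{\mathcal E})$ is independent of $(\xi_1,\xi_2)$. With $g=a'$, this gives
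$$\partial_iA=Np_i\,\mathbb E[a'(S)\mid\xi_1=i]\ \in\ Np_i\,[g_-,g_+].$$
With $g=V'$, the presence belief gives
$$\Pr(n_j\ge1)\,\partial_iB_j=Np_i\,\mathbb E[V'(S)\mathbf 1_{n_j\ge1}\mid\xi_1=i]\ \in\ Np_i\,[g_-,g_+].$$
The posterior belief gives
$$\partial_iB_j=(N-1)p_i\,\mathbb E[V'(S)\mid\xi_1=j,\xi_2=i]+\mathbf 1_{i=j}\,\mathbb E[V'(S)\mid\xi_1=j],$$
which lies in $(N-1)p_i\,[\,g_-,\ (1+2/(Np_{\min}))g_+]$. In each case, (7) and (N3) prove the claim. ∎

**Proof of Proposition 3.** At the optimum, Lemmas 5(a) and 1 give $B_i(m)\ge\underline b>y_{i,i+1}$. Theorem 1(b) then gives (1).

Take $w=p$ and $b\in[\underline b,V_\infty]^I$. By (2), $m^H(b)\ge m^H(\underline b\mathbf 1)$ coordinatewise. Lemma 4(a), and Lemma 3 applied to the contract that gives every type $(\underline b,\mu)$, yield
$$p\cdot m^H(b)\ge G(\underline b)\ge\mu .$$
IR and $t\le b$ bound each contribution by $M$. So $m^H(b)\in\mathcal M$, and Lemma 5(a) shows that $\Phi$ maps $[\underline b,V_\infty]^I$ into itself.

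Each $\hat t_\ell$ is 1-Lipschitz in $b$. Contributions below the peak are constant in $b$, and for $\ell\ge L$,
$$\hat m_\ell=\theta_{k_\ell}\hat t_\ell-\sum_{r=L}^{\ell-1}(\theta_{k_{r+1}}-\theta_{k_r})\hat t_r-\theta_{k^*}f_{k^*}.$$
Thus $m^H$ is $(2/c_I)$-Lipschitz in the maximum norm. By Lemma 5(b) and convexity of $\mathcal M$, the map $\Phi$ is a $\frac12$-contraction.

Part (a) follows from Lemma 5(a). Part (b) follows from $|B_j(m)-\mathbb E[V(S)]|\le V_\infty\Pr(n_j=0)$.

For (c), note that $H(b)$ depends only on the coordinates $j\ge k^*$. If these coordinates are equal, the corresponding types share one option, so their posterior budgets are equal. The closed set of such $b$ is therefore invariant under $\Phi$ and contains $b^*$. The scalar equation has a unique solution because its right side is a contraction. ∎

**Proof of Theorem 2.** Let $(t,m)$ be optimal, and put $b=B(m)$. By Lemma 5, $m\in\mathcal M$ and $b\in[\underline b,V_\infty]^I$. Suppose that $(t,m)\ne H(b)$, and put $d=m^H(b)-m$.

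By Lemma 5(c), each of $\nabla A(m),\nabla B_1(m),\dots,\nabla B_I(m)$ is regular and has the anchors and peak of $p$. Each therefore defines the same contract $H(b)$. Since $(t,m)$ satisfies IC, IR and $t\le b$, Lemma 4(b) gives
$$\nabla A(m)\cdot d>0\qquad\text{and}\qquad\nabla B_j(m)\cdot d>0\quad\text{for all }j .$$

For small $\eta>0$, consider the contract $(1-\eta)(t,m)+\eta H(b)$. It satisfies the linear constraints $m\ge0$, IC and IR. Its reward for type $j$ is at most $b_j=B_j(m)<B_j(m+\eta d)$, so it satisfies BC. Its objective is $A(m+\eta d)>A(m)$, a contradiction.

Hence $(t,m)=H(b)$. Then $b=B(m^H(b))$, and Proposition 3 gives $b=b^*$. ∎

### A.5 Beyond Fixed Contributions

**Proof of Theorem 3.** Take $w=p$ and write $s=s_N=NG(T_N)$. Since $m^H(T_N\mathbf 1)\in\mathcal M$, we have $N\mu\le s\le NM$. For $g\in\{a,V\}$ and $x\ge-s$, put
$$D_g(x)=g(s)+g'(s)x-g(s+x)\ge0 .$$

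*Step 1: the envelope contract.* Let $S^H$ be its total data. By (E) and (6), $|g''|\le\kappa2^{\kappa+1}g'(s)/s$ on $[s/2,\infty)$. Hence $D_g(x)\le\kappa2^\kappa g'(s)x^2/s$ for $x\ge-s/2$. For smaller $x$, we have $D_g(x)\le\sup g$.

Now $\operatorname{Var}S^H\le Ms$ and $\Pr(S^H<s/2)\le e^{-s/(8M)}$. This probability is $o(g'(s))$, because $g'(s)\ge g'(0)(1+s)^{-\kappa}$. For large $N$, therefore,
$$\mathbb E[g(S^H)]=g(s)-\mathbb E[D_g(S^H-s)]\ge g(s)-Cg'(s).$$
With $g=a$, concavity proves (a). Type $I$ makes the largest contribution, so $g=V$ gives
$$T_N=B_I(m^H(T_N\mathbf 1))\ge\mathbb E[V(S^H)]\ge V(s)-CV'(s). \tag{8}$$

*Step 2: the data collected by any mechanism.* Consider an admissible mechanism with total data $S$. Put $X=S-s$ and $Z=n_I/(Np_I)$. Then $\mathbb EZ=1$, $0\le Z\le1/p_I$ and $\operatorname{Var}Z\le1/(Np_I)$.

For each party, its expected reward values and contributions, conditional on its type, form a contract satisfying IC and IR. Averaged over the parties, the type-$I$ reward in these contracts is at most $\mathbb E[ZV(S)]$. Apply Lemma 3 to each party and sum:
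$$\mathbb ES\le NG\big(\mathbb E[ZV(S)]\big)=s+N\rho\big(\mathbb E[ZV(S)]-T_N\big).$$

Put $\eta=N\rho V'(s)$. It tends to zero because $s\ge N\mu$ and $sV'(s)\to0$. Concavity of $V$ and (8) give $\mathbb EX\le\eta\,\mathbb E[ZX]+\eta C$. Once $\eta\le\frac12$, this implies
$$\mathbb EX\le\mathbb E[WX]+2\eta C,\qquad\text{where }W=\frac{\eta(Z-1)}{1-\eta}. \tag{9}$$
Here $|W|\le2\eta/p_I$ and $\mathbb E[W^2]\le4\eta^2/(Np_I)$.

*Step 3: its accuracy.* Put $\kappa_1=\kappa_02^{-\kappa-1}$. For $s\ge2$, the curvature assumption and (6) give $-a''\ge\kappa_1a'(s)/s$ on $[s/2,3s/2]$.

For $|y|\le\kappa_1/4$, consider the concave function $\psi(x)=a'(s)yx-D_a(x)$. It satisfies
$$\psi(x)\le a'(s)\Big(yx-\frac{\kappa_1x^2}{2s}\Big)\qquad\text{for }|x|\le s/2 .$$
Thus $\psi(\pm s/2)\le0=\psi(0)$, and concavity gives $\psi\le0$ outside this interval. Maximizing the quadratic shows that $\psi\le a'(s)sy^2/(2\kappa_1)$ everywhere.

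For large $N$ we have $|W|\le\kappa_1/4$. Using (9) and taking $y=W$,
$$
\begin{aligned}
\mathbb E[a(S)]-a(s)&=a'(s)\,\mathbb EX-\mathbb E[D_a(X)]\\
&\le2\eta Ca'(s)+\mathbb E[a'(s)WX-D_a(X)]\\
&\le a'(s)\Big(2\eta C+\frac{2\eta^2M}{\kappa_1p_I}\Big).
\end{aligned}
$$
The last factor tends to zero and does not depend on the mechanism. Since $a(s+1)-a(s)\ge2^{-\kappa}a'(s)$ by (6), part (b) follows. ∎

## B Supplementary Sections

### B.1 Related Work

The model, the first-moment reduction and proportional assignment are due to Wang et al. (2024). They build on Karimireddy, Guo, and Jordan (2022), who shape model accuracy to maximize collected data, mainly with verifiable costs.

Type-dependent outside options are known to change which incentive constraints bind (Lewis and Sappington 1989; Jullien 2000). Theorem 1 identifies how this happens when rewards are limited by a jointly trained model.

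Dworczak and Muir (2024) extend the ironing method of Myerson (1981) to linear screening with type-dependent outside options. Augias and Uhe (2025) treat such problems through extreme points. Lemmas 3 and 4 are a finite-type form of this ironing with type-specific caps, and the envelope idea belongs to that literature. Those results concern linear objectives and exogenous feasibility bounds. Theorem 2 shows that the envelope of the prior exactly solves a nonlinear problem whose caps depend on the menu.

A trained model is an excludable public good. Norman (2004) shows that fixed fees approximate optimal mechanisms for such goods in large economies; see also Hellwig (2003). Theorem 3 is a result of the same kind. Here parties can produce the good on their own, which leads to a menu, and the total loss is bounded independently of $N$.

### B.2 The Role of the Learning Curve

> **TL;DR. Q:** Does Theorem 2 hold for every concave learning curve? **A:** No. For an exponential curve, its conclusion can fail at every large $N$.

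Let $a(x)=V(x)=1-e^{-x}$, $c=(3,1)$ and $p=(\frac12,\frac12)$. Then $f_1=f_2=0$ and $R=(\frac13,\frac12)$. The prior is regular, and every envelope contract has $m_1=0$.

Suppose that the optimum has $m_1=0$ for arbitrarily large $N$. Along these $N$, Theorem 1 and Lemma 5(a) give $t_1=0$ and $m_2=t_2=B_2(m)\to1$. Move the contributions to $(\eta,\,m_2-2\eta)$, set $t_1=3\eta$, and keep $t_2$. For small $\eta>0$, this preserves IC, IR and the budget constraint of type 1.

Put $q=(e^{-m_1}+e^{-m_2})/2$. At $\eta=0$, we have $q\to(1+e^{-1})/2>\frac12$ and $dq/d\eta\to e^{-1}-\frac12<0$. Thus $A=1-q^N$ increases. Under the posterior and presence beliefs respectively,
$$1-B_2=e^{-m_2}q^{N-1}\qquad\text{and}\qquad 1-B_2=\frac{q^N-(e^{-m_1}/2)^N}{1-2^{-N}} .$$
Both expressions have a negative derivative at $\eta=0$ for large $N$. The perturbed contract is therefore feasible and better, a contradiction.

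### B.3 Limitations and Future Work

> **TL;DR. Q:** What remains open? **A:** A sharp population threshold, and closed forms outside the hypotheses of Theorem 2.

Conditions (N1)–(N3) are sufficient but conservative, and they become more demanding as the margin or the smallest type probability shrinks. For small populations, non-regular priors, or learning curves violating (E), we give no general closed form, although the convex program of Theorem 1 remains exact. Computing $b^*$ also still requires evaluating the budgets once per iteration. The options below the peak require no expectations.
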